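# A Short Convergence Proof for the LQP Based Interior Prediction-Correction Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Liao and Yuan proved that their Logarithmic-Quadratic Proximal (LQP) prediction-correction method converges for every solvable nonlinear complementarity problem with a continuous monotone mapping, provided the proximal parameters stay away from zero. We give a shorter, self-contained proof under the same assumptions, with the same inexact criterion and step size. It rests on a one-line identity: an LQP step satisfies the complementarity conditions of an ordinary projection step, up to a gap proportional to the squared length of the step. This identity yields both the contraction of the iterates and the fact that their limit is a solution. No three-point lemma, lower estimate of the step size, or variational inequality reformulation is needed.

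*Mathematics subject classification:* 90C33, 65K15

*Key words:* Logarithmic-Quadratic Proximal method, Nonlinear complementarity problems, Prediction-correction, Complementarity gap

## 1. Introduction

Given a mapping $F:R^n_+\to R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm.

The proximal point algorithm [10, 11] replaces (1.1) by a sequence of complementarity problems with mappings $\beta_kF(x)+x-x^k$, where $\beta_k>0$. The LQP method of Auslender, Teboulle and Ben-Tiba [1] replaces these subproblems by equations. For $\mu\in(0,1)$ and $x^k>0$, it seeks a positive solution of $\beta_kF(x)+r_k(x)=0$, where

$$[r_k(x)]_j=x_j-(1-\mu)x_j^k-\mu\,\frac{(x_j^k)^2}{x_j},\qquad j=1,\dots,n. \tag{1.2}$$

Burachik and Svaiter [4] introduced a relative error tolerance for methods of this kind. He, Liao and Yuan [8] combined a rough solution of the equation with an explicit correction, and their main theorem [8, Theorem 4.1] is the global convergence of the resulting method. Related methods and other step sizes are studied in [2, 9, 13].

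We know of no earlier proof of that theorem simpler than the original one, which is built on a three-point inequality for squared distances taken from [1]. Here we work directly with the complementarity relations of the two steps. The whole proof consists of a one-line lemma, one contraction estimate and a passage to the limit.

Several ingredients have predecessors. Allowing a controlled gap in a proximal subproblem is the idea of the hybrid method of Solodov and Svaiter [12], and of the feasible inexact projections in [5]. Our chain of inequalities follows the usual pattern for projection and contraction methods; see [7] and [6, Lemma 3.3]. The quadratic function $\Phi_k$ used below comes from [8], and the final Fejér monotonicity argument is classical. No result of these papers is assumed in the proof.

Section 2 recalls the method, Sections 3 and 4 contain the proof, and Section 5 compares it with earlier analyses. Our standing assumptions are those of [8]:

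**A1.** $F$ is continuous on $R^n_+$, and $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y\ge0$.

**A2.** The set $\mathcal X^*$ of solutions of (1.1) is not empty.

## 2. The Method

Fix $\mu,\eta\in(0,1)$, $\gamma\in(0,2)$ and $x^0>0$, and put

$$\nu=\frac{\mu}{1+\mu},\qquad \kappa=1-2\nu=\frac{1-\mu}{1+\mu}.$$

An iteration starts from $x^k>0$ and $\beta_k>0$ and has two steps.

**Prediction step:** Choose $\tilde x^k>0$ whose residual

$$\xi^k=\beta_kF(\tilde x^k)+r_k(\tilde x^k) \tag{2.1}$$

satisfies

$$\|\xi^k\|\le\eta\sqrt{1-\mu^2}\,\|x^k-\tilde x^k\|. \tag{2.2}$$

**Correction step:** Set

$$u^k=x^k-\tilde x^k,\qquad d^k=u^k+\frac{\xi^k}{1+\mu},\qquad \varphi_k=(u^k)^Td^k-\nu\|u^k\|^2, \tag{2.3}$$

and take either

$$\alpha_k=\gamma\alpha_k^*,\ \text{ where }\ \alpha_k^*=\frac{\varphi_k}{\|d^k\|^2},\qquad\text{or}\qquad\alpha_k=1. \tag{2.4}$$

Let $x^{k+1}$ be the positive solution $x$ of

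$$\kappa\alpha_k\beta_kF(\tilde x^k)+r_k(x)=0. \tag{2.5}$$

**Remark 1.** Since $(1+\mu)\varphi_k=\|u^k\|^2+(u^k)^T\xi^k$, the first rule in (2.4) is exactly that of [8, (3.26)–(3.27)], where $\gamma\in(1,2)$. That paper also mentions, without defining it, a variant LQP P-C$_1$. We read this as the rule $\alpha_k=1$ and include it for that reason.

**Remark 2.** The correction is well defined and has $\alpha_k>0$. If $u^k\ne0$, then $\|\xi^k\|<\|u^k\|$, so $\varphi_k>0$ and $d^k\ne0$. If $u^k=0$, then $\xi^k=0$ and $F(x^k)=0$, so every step size gives $x^{k+1}=x^k$, and we take $\alpha_k=1$. The $j$-th equation of (2.5), multiplied by $x_j$, is a monic quadratic with negative constant term, so it has exactly one positive root.

## 3. Contractive Property of the Iterates

The projection $x$ of $x^k-q$ onto $R^n_+$ is characterized by $x\ge0$, $s\ge0$ and $x^Ts=0$, where $s=q-(x^k-x)$. An LQP step changes only the last of these conditions.

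**Lemma 3.1** *If $x>0$ and $(1+\mu)q+r_k(x)=0$, then $s=q-(x^k-x)$ satisfies*

$$s\ge0,\qquad x^Ts=\nu\|x^k-x\|^2 .$$

*Proof.* By (1.2), $(1+\mu)s_j=\mu\big(x_j-2x_j^k+(x_j^k)^2/x_j\big)$, that is, $s_j=\nu(x_j^k-x_j)^2/x_j$. $\square$

Write $g^k=\beta_kF(\tilde x^k)/(1+\mu)$ and $v^k=x^k-x^{k+1}$. The lemma applies to (2.1) with $q=g^k-\xi^k/(1+\mu)$, and to (2.5) with $q=\kappa\alpha_kg^k$. It gives

$$g^k-d^k\ge0,\qquad (\tilde x^k)^T(g^k-d^k)=\nu\|u^k\|^2, \tag{3.1}$$

$$\kappa\alpha_kg^k-v^k\ge0,\qquad (x^{k+1})^T(\kappa\alpha_kg^k-v^k)=\nu\|v^k\|^2. \tag{3.2}$$

The mapping $r_k$ will not be needed again.

**Theorem 3.1** *Assume A1 and A2. Let $\Phi_k(\alpha)=2\alpha\varphi_k-\alpha^2\|d^k\|^2$ and $c=\gamma(2-\gamma)\kappa^2(1-\eta^2)>0$. Then, for every $x^*\in\mathcal X^*$ and every $k$,*

$$\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\ \ge\ \kappa\,\Phi_k(\alpha_k)\ \ge\ c\,\|u^k\|^2. \tag{3.3}$$

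*Proof.* We drop the index $k$ from $u,v,d,g,\alpha,\varphi,\Phi$. Monotonicity gives

$$F(\tilde x^k)^T(\tilde x^k-x^*)\ge F(x^*)^T(\tilde x^k-x^*)=F(x^*)^T\tilde x^k\ge0. \tag{3.4}$$

Since $x^{k+1}-\tilde x^k=u-v$ and $\kappa=1-2\nu$, we have

$$
\begin{aligned}
\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2
&=\|v\|^2+2v^T(x^{k+1}-x^*)\\
&\ge\kappa\|v\|^2+2\kappa\alpha\, g^T(x^{k+1}-x^*) &&\text{by (3.2) and }x^*\ge0\\
&\ge\kappa\|v\|^2+2\kappa\alpha\, g^T(x^{k+1}-\tilde x^k) &&\text{by (3.4)}\\
&\ge\kappa\|v\|^2+2\kappa\alpha\big(d^T(u-v)-\nu\|u\|^2\big) &&\text{by (3.1) and }x^{k+1}\ge0\\
&=\kappa\|v-\alpha d\|^2+\kappa\,\Phi(\alpha) &&\text{by (2.3).}
\end{aligned}
$$

This proves the first inequality. For the second, the criterion (2.2) says that $\|d-u\|^2\le\kappa\eta^2\|u\|^2$, so

$$\Phi(1)=\kappa\|u\|^2-\|d-u\|^2\ge\kappa(1-\eta^2)\|u\|^2. \tag{3.5}$$

As $\gamma(2-\gamma)\le1$, this settles the case $\alpha=1$. It also settles the case $\alpha=\gamma\alpha^*$, because $\alpha^*$ maximizes $\Phi$:

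$$\Phi(\gamma\alpha^*)=\gamma(2-\gamma)\Phi(\alpha^*)\ge\gamma(2-\gamma)\Phi(1).\qquad\square$$

## 4. Convergence of the Method

The relations (3.1) are the conditions (1.1) at $\tilde x^k$, up to errors that vanish with $u^k$. It remains to pass to the limit in them.

**Theorem 4.1** (He, Liao and Yuan [8]) *Assume A1, A2 and $\inf_k\beta_k>0$. Then every sequence $\{x^k\}$ generated by (2.1)–(2.5) converges to a solution of (1.1).*

*Proof.* By (3.3), $\{x^k\}$ is bounded and $\sum_k\|u^k\|^2<\infty$. Hence $u^k\to0$, and $d^k\to0$ because $\|d^k\|\le2\|u^k\|$. Choose a subsequence along which $x^k$, and therefore $\tilde x^k$, tends to some $x^\infty\ge0$. By (3.1),

$$F(\tilde x^k)\ge\frac{1+\mu}{\beta_k}\,d^k,\qquad
(\tilde x^k)^TF(\tilde x^k)=\frac{1+\mu}{\beta_k}\Big((\tilde x^k)^Td^k+\nu\|u^k\|^2\Big). \tag{4.1}$$

Both right-hand sides tend to zero. By continuity, $F(x^\infty)\ge0$ and $(x^\infty)^TF(x^\infty)=0$, so $x^\infty\in\mathcal X^*$. Now (3.3) with $x^*=x^\infty$ shows that $\|x^k-x^\infty\|$ is nonincreasing. It tends to zero along a subsequence, and hence along the whole sequence. $\square$

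**Remark 3.** The same proof works under the weaker condition $\sum_k\beta_k^2=\infty$, which Brézis and Lions [3] used for the proximal point algorithm. Together with $\sum_k\|u^k\|^2<\infty$, it forces $\liminf_k\|u^k\|/\beta_k=0$. Choose the convergent subsequence so that this ratio tends to zero along it. The right-hand sides of (4.1) are $O(\|u^k\|/\beta_k)$, and the rest is unchanged.

**Remark 4.** Monotonicity was used only to obtain $F(\tilde x^k)^T(\tilde x^k-x^*)\ge0$ for every $x^*\in\mathcal X^*$. Both theorems therefore hold for continuous pseudomonotone $F$, the setting considered for a related LQP method in [2].

## 5. Comparison with Earlier Analyses

In [8], the convergence theorem is preceded by three lemmas, two theorems and a series of step-size estimates. Three parts of that argument have become unnecessary.

1. *The three-point inequality.* Lemma 3.1 of [8] turns the scalar bound $a^2/t\ge2a-t$, for $t>0$, into an inequality between squared distances. It is invoked three times, and twice the distances must be converted back into inner products, in (3.8)–(3.10) and in Lemma 4.1 of that paper. Our relation $s\ge0$ is the same scalar bound. Keeping it as a vector inequality, together with the exact value of $x^Ts$, removes these conversions.

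2. *The lower estimates of $\alpha_k^*$ and $\varphi_k$.* Inequality (3.5) is [8, (3.22)]. There it is used to bound $\alpha_k^*$ from below, after which $\varphi_k$ is estimated separately and the two bounds are multiplied [8, (3.23)–(3.25)]. Here these steps are replaced by $\max\Phi_k\ge\Phi_k(1)$.

3. *The separate lemma for the limit.* Lemma 4.1 of [8] serves to show that cluster points solve a variational inequality. Here the relations (3.1), already used for the contraction, become the NCP itself in the limit.

Lemma 3.1 also shows that an LQP step is a feasible inexact projection in the sense of [5, Definition 2], with the fixed tolerance $\nu$. The convergence results of [5] do not, however, cover the present method. Their constant-step method requires the products of the tolerances with $\|F(x^k)\|^2$ to be summable, and their line-search method uses a different correction.

**Remark 5.** The particular contraction constant of [8, Theorem 3.2] is not needed for convergence, but it too follows from (3.3), by the estimates omitted in item 2. Let $u^k\ne0$ and $\alpha_k=\gamma\alpha_k^*$. Since $\Phi_k(1)>0$, we have $\alpha_k^*>1/2$. By Remark 1, (2.2) and $2\eta\sqrt{1-\mu^2}\le\eta^2+1-\mu^2$,

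$$\Phi_k(\alpha_k^*)=\alpha_k^*\varphi_k\ge\frac{1-\eta\sqrt{1-\mu^2}}{2(1+\mu)}\|u^k\|^2\ge\frac{1-\eta^2+\mu^2}{4(1+\mu)}\|u^k\|^2 .$$

For this step size, (3.3) therefore also holds with

$$c=\frac{\gamma(2-\gamma)(1-\eta^2+\mu^2)(1-\mu)}{4(1+\mu)^2},$$

which is the constant of [8].

## 6. Conclusion

Each step of the LQP prediction-correction method satisfies a complementarity system with an explicitly known gap. For a solvable NCP with a continuous monotone mapping, the two systems together give the contraction of the iterates. When the proximal parameters stay away from zero, or merely have a divergent sum of squares, the predictor's system also identifies the limit as a solution. This proves the theorem of He, Liao and Yuan for their full range of parameters.
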